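\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\setlist{topsep=1ex,parsep=.5ex,itemsep=0pt}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\samp}{\mathcal S}
\newcommand{\diag}{\mathcal D}
\newcommand{\acc}{\mathit{acc}}
\newcommand{\rej}{\mathit{rej}}
\newcommand{\eqf}{\mathit{eq}}
\newcommand{\neqf}{\mathit{neq}}
\newcommand{\accept}{\mathit{accept}}
\newcommand{\equ}{\mathit{equiv}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\indeg}{\mathrm{in}}

\title{Least Solutions in Algebraic Learning:\\ Exact Conditions and Optimal Sets of Examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

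\begin{document}
\maketitle

\begin{abstract}
We study the inference of a regular language from examples that describe its members and its Nerode congruence. Björklund, Dahlgren Lindström, and Drewes gave sufficient conditions for the target to be the least solution of a set of such examples. We give conditions that are both necessary and sufficient, for arbitrary sets of examples and for tree languages as well as string languages. If competing solutions may use further symbols, the conditions can be tested in polynomial time, and we find the optimal number of examples for every target. If the alphabet is fixed, the test is coNP-complete, but the optimal number of equations is unchanged. Finally, the number of atomic facts needed to make the target the only solution is exactly the number of transitions of its minimal total automaton.
\end{abstract}

\section{Introduction}
A finite list of members and non-members never singles out a regular language among all regular languages. This changes if the learner may also be told that two strings lead to the same state, or to different states. \citet{BDD} study examples of this kind as an instance of their framework of template algebras. Their main result (Theorem~6) concerns what they call \emph{sufficient} sets of examples for a regular string language $L$. It says that $L$ is the least solution of such a set, in the sense that the canonical automaton of $L$ embeds into that of every other solution.

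A sufficient set describes the target in considerable detail. It has to separate every pair of states explicitly, and it may only mention prefixes of members of $L$. This leaves open which sets of examples actually have $L$ as their least solution, how small they can be, and whether they can be recognised efficiently. The difficulty is that the Nerode congruence depends on the language. Examples about membership can therefore imply equivalences, and examples about inequivalence can imply membership.

We address these questions for regular tree languages, which include regular string languages. Suppose that the canonical automaton of $L$ has $n\ge2$ states, $m$ transitions, and the set $F$ of final states. For strings, the arrow into the initial state counts as a transition. Our results are as follows.
\begin{itemize}
\item We characterise the sets of examples whose least solution is $L$ (Theorem~\ref{th:fixed}). Recognising them is coNP-complete, already for finite string languages over two letters (Theorem~\ref{th:hard}).
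\item We show that $L$ is the least solution over \emph{every} alphabet containing the given one if and only if three simple conditions hold. Such sets can be recognised, and $L$ computed from them, in polynomial time (Theorem~\ref{th:open}). The theorem of \citet{BDD} is a special case, once a small omission in its hypothesis is repaired (Corollary~\ref{co:bdd}).
\item The smallest set with the latter property has exactly $m-n+|F|+1$ examples. Over a fixed alphabet, its $m-n$ equations are still needed, and for strings over $k\ge2$ letters its total size is optimal up to the factor $k/(k-1)$ (Theorem~\ref{th:size}).
\item We characterise the sets whose \emph{only} solution is $L$, and determine how many atomic facts they need. For every string language over $k$ letters with $N$ Nerode classes, the minimum is exactly $kN+1$ (Theorem~\ref{th:unique}). A sufficient set contains at least $\binom n2$ facts and need not have a unique solution.
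\end{itemize}

\subsection{Related work}
The closest earlier work is that of \citet{BDD}, from which we take the setting and the notion of minimality. We are not aware of a later strengthening of their theorem. Classical characteristic sets \citep{OG,Higuera} contain only membership information and are relative to a learning algorithm. Constraints that require or forbid the merging of states were used in such algorithms by \citet{LDD}, and rewriting rules serve as advice in the query learning of \citet{FO} and \citet{KO}. The quantity in Theorem~\ref{th:unique} is a teaching-set size in the sense of \citet{GK}.

The purely equational part of the setting is well understood. \citet{Kozen} relates finitely generated congruences to partial automata, and such congruences are computed by congruence closure \citep{DST}. Lemma~\ref{lm:structure} collects what we need of this theory and is not new. \citet{FV} represent a tree language by ground equations together with accepted terms, and study representations of minimal size. The first step in the proof of Lemma~\ref{lm:count} is a form of the known fact that reducing a ground equation system does not increase the number of its rules \citep[cf.][]{Snyder}. The diagrams of Section~\ref{sec:setting} combine the usual presentation by a spanning tree with the diagram method of model theory. Our contribution concerns what happens when negative examples are present and the congruence must be the Nerode congruence of the solution.

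The dependence of minimality on the choice of final states was studied by \citet{RV}. \citet{RS} proved it coNP-complete to decide whether no choice makes a given automaton minimal. The hardness in Theorem~\ref{th:hard} likewise comes from choosing final states, though we give a direct reduction.

\subsection{Outline}
Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:setting} describes the learning task. Section~\ref{sec:conditions} proves the characterisations. Section~\ref{sec:size} treats the size of sets of examples and the complexity of recognising them. Section~\ref{sec:future} closes with open questions.

\section{Preliminaries}\label{sec:prelim}
We use a notation that covers strings and trees at once.

\subsection{Terms and congruences}
An \emph{alphabet} $\Xi$ is a finite set of symbols $f$, each with a rank $\rk(f)\in\mathbb N$. We assume that there are a symbol of rank $0$ and a symbol of positive rank, and put $k=\sum_{f\in\Xi}\rk(f)$. The set of terms $f[t_1,\dots,t_\ell]$ over $\Xi$ is denoted by $T$. Strings are the terms over an alphabet consisting of one constant $\varepsilon$ and unary letters. In that case subterms are prefixes, and $k$ is the number of letters.

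A \emph{context} $c$ is a term with exactly one occurrence of an additional constant $\square$, and $c[t]$ is the result of replacing $\square$ by $t$. A context is \emph{elementary} if $\square$ is a child of its root. Every context is a composition of elementary ones.

A \emph{congruence} is an equivalence relation on $T$ that is preserved by all contexts. We call its classes $[t]$ \emph{states}. Symbols and contexts act on states in the natural way. A \emph{transition} is a tuple $(f,a_1,\dots,a_\ell)$ consisting of a symbol of rank $\ell$ and $\ell$ states, its \emph{arguments}. Its \emph{target} is the state $f(a_1,\dots,a_\ell)$. The \emph{root transition} of $f[t_1,\dots,t_\ell]$ is $(f,[t_1],\dots,[t_\ell])$. Every transition is the root transition of a term, and every state is the target of a transition.

In statements about running time, $\Xi$ is fixed and terms are stored with shared subterms.

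\subsection{Languages and automata}
The \emph{Nerode congruence} of $L\subseteq T$ is given by $s\sim_Lt$ if $c[s]\in L\Leftrightarrow c[t]\in L$ for all contexts $c$. A congruence is contained in $\sim_L$ if and only if $L$ is a union of its classes. The language $L$ is \emph{regular} if $\sim_L$ has finitely many classes.

A term $t$, and its class, is \emph{live} if $c[t]\in L$ for some context $c$. Subterms of live terms are live. The \emph{canonical automaton} $M_L$ consists of the live states of $\sim_L$ and the transitions with a live target. Its \emph{final} states are those contained in $L$. Throughout, $L$ is regular, $Q$ and $F$ are the sets of states and final states of $M_L$, $n=|Q|$, and $m$ is the number of transitions of $M_L$, including those of constants.

We write $L\sqsubseteq K$ if there is an injective mapping $\pi$ from the states of $M_L$ to those of $M_K$ that takes final states to final states, and such that $(f,\pi(q_1),\dots,\pi(q_\ell))$ has target $\pi(q)$ whenever $(f,q_1,\dots,q_\ell)$ is a transition of $M_L$ with target $q$.

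\section{Learning from Examples}\label{sec:setting}
In the template algebra of \citet[Section~4.1]{BDD}, the operations $\accept$ and $\equ$ are to be instantiated as membership in a regular language $K$ and as $\sim_K$. An example $(\varphi,O)$ is true if $\varphi$ holds under every injective assignment of objects in the finite set $O$ to its variables. There are four kinds of examples, each of which asserts a set of atomic \emph{facts}:
\[
\begin{array}{lll}
\text{example}&\text{facts}&\text{meaning}\\\hline
(\accept[x],\{t\})&\acc(t)&t\in K\\
(\equ[x,y],\{s,t\})&\eqf(s,t)&s\sim_Kt\\
(\neg\accept[x],O)&\rej(t)\text{ for }t\in O&t\notin K\\
(\neg\equ[x,y],O)&\neqf(s,t)\text{ for distinct }s,t\in O&s\not\sim_Kt
\end{array}
\]
The pairs in facts are unordered. Examples of the first kind are \emph{accepting}, those of the second are \emph{equations}, and the remaining ones are \emph{negative}. Except when counting, we identify a finite set $\samp$ of examples with its set of facts.

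\begin{definition}
A \emph{solution} of $\samp$ is a regular language that satisfies all facts in $\samp$. The set $\samp$ \emph{forces} $L$ if $L\sqsubseteq K$ for every solution $K$. If, in addition, $L$ is a solution, then it is the \emph{least solution}.
\end{definition}

The objective in the framework is the conjunction of the values of the examples. Thus, if there are solutions, they are exactly the optimal instances. The conclusion of Theorem~6 of \citet{BDD}, with competing automata taken to be canonical as in its proof, is that $L$ is the least solution.

Choose representatives $r_q\in q$ for $q\in Q$ that form a subterm-closed set. This can be done one state at a time. As long as some state has no representative, a smallest live term in such a state yields a transition $(f,q_1,\dots,q_\ell)$ whose arguments have representatives and whose target $q$ has none. We then put $r_q=f[r_{q_1},\dots,r_{q_\ell}]$.

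\begin{definition}
The \emph{diagram} $\diag_L$ consists of
\begin{itemize}
\item the equation $\eqf(f[r_{q_1},\dots,r_{q_\ell}],r_q)$ for every transition $(f,q_1,\dots,q_\ell)$ of $M_L$ with target $q$, unless the two sides are the same term,
\item the example $\acc(r_q)$ for every $q\in F$, and
\item the example $(\neg\equ[x,y],\{r_q\mid q\in Q\})$, if $n\ge2$.
\end{itemize}
\end{definition}

The omitted equations belong to the root transitions of the representatives, so $\diag_L$ has $m-n$ equations. By induction on terms, every congruence $\equiv$ containing these equations satisfies
\begin{equation}\label{eq:rep}
t\equiv r_q\qquad\text{for all }q\in Q\text{ and }t\in q.
\end{equation}

\begin{lemma}\label{lm:diagram}
$L\sqsubseteq K$ if and only if $K$ satisfies $\diag_L$. In this case $L\subseteq K$, and $\sim_K$ agrees with $\sim_L$ on the terms that are live for $L$.
\end{lemma}
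\begin{proof}
If $\pi$ witnesses $L\sqsubseteq K$, induction gives $\pi([t]_{\sim_L})=[t]_{\sim_K}$ for all $t$ that are live for $L$. This implies the second sentence, and hence that $K$ satisfies $\diag_L$.

Conversely, let $K$ satisfy $\diag_L$. By \eqref{eq:rep} and the accepting examples, $L\subseteq K$. Hence the classes $\pi(q)=[r_q]_{\sim_K}$ are live for $K$. The three parts of $\diag_L$ say that $\pi$ preserves transitions, preserves final states, and is injective.
\end{proof}

\section{Exact Conditions}\label{sec:conditions}
We first describe the solutions of an arbitrary finite set $\samp$ of examples, and then derive the conditions under which it forces $L$.

\subsection{Solutions and markings}
Let $\approx$ be the least congruence containing the equations of $\samp$, and let $A$ be its set of states. From now on, $[t]$ denotes the class of $t$ under $\approx$. A language satisfies the equations if and only if it is a union of states in $A$.

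Let $U$ be a finite subterm-closed set containing all terms in $\samp$. Unless stated otherwise, we take the smallest one. We call $C=\{[u]\mid u\in U\}$ the \emph{core}, and the states in $A\setminus C$ \emph{outer}. The next lemma is standard \citep[cf.][]{Kozen}; we include a proof for completeness.

\begin{lemma}\label{lm:structure}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item On $U$, the relation $\approx$ is the least equivalence $\equiv$ that contains the equations and relates $f[s_1,\dots,s_\ell],f[t_1,\dots,t_\ell]\in U$ whenever $s_i\equiv t_i$ for all $i$. In particular, it can be computed in polynomial time.
\item The transitions with a target in $C$ are the root transitions of the terms in $U$. Every outer state is the target of exactly one transition.
\item Let $a$ be outer and let $c$ be a context. Then $c[a]$ is outer, and $c[a]\ne c[b]$ for all $b\ne a$. If $c\ne\square$, then $a,c[a],c[c[a]],\dots$ are pairwise distinct.
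\item Every union of finitely many states is regular.
\end{enumerate}
\end{lemma}
\begin{proof}
The terms in $U$ define a partial algebra on $U/{\equiv}$. Extend it in stages to a total algebra $B$ by adjoining a new element as the value of each undefined expression $f(b_1,\dots,b_\ell)$. Let $\eta\colon T\to B$ be evaluation. It maps each $u\in U$ to its $\equiv$-class, so its kernel contains $\approx$.

For $b\in U/{\equiv}$ choose $\rho(b)\in b$. For a new element $b=f(b_1,\dots,b_\ell)$ put $\rho(b)=f[\rho(b_1),\dots,\rho(b_\ell)]$. Then $\eta(\rho(b))=b$. Since ${\equiv}\subseteq{\approx}$, induction on $t$ gives $t\approx\rho(\eta(t))$. Thus $\eta$ induces an isomorphism from $A$ to $B$, which proves (a) and (b).

By (b), a transition with an outer argument has an outer target, which it shares with no other transition. That target is adjoined at a later stage than the argument. Decomposing $c$ into elementary contexts gives (c).

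For (d), enlarge $U$ so that the given states belong to the core. By (c), merging all outer states into one yields a congruence. It has finitely many classes, and these include the given states.
\end{proof}

The following definition isolates the pairs of states that cannot be told apart outside the core.

\begin{definition}
States $a,b\in A$ are \emph{tied}, written $a\bowtie b$, if for every context $c$ the states $c[a]$ and $c[b]$ are equal or both in $C$.

A \emph{marking} is a set $X\subseteq C$. It \emph{separates} $a$ and $b$ if they are not tied, or if there is a context $c$ such that exactly one of $c[a]$ and $c[b]$ is in $X$. It is \emph{admissible} if it contains $[t]$ for every fact $\acc(t)$, omits $[t]$ for every fact $\rej(t)$, and separates $[s]$ and $[t]$ for every fact $\neqf(s,t)$ in $\samp$.
\end{definition}

The relation $\bowtie$ is a congruence on $A$, and outer states are tied only to themselves.

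Separation, and thus admissibility, can be tested in polynomial time. Starting from $(a,b)$, apply elementary contexts and search for a pair of distinct states that is split by $X$ or not contained in $C$. Only pairs of core states need to be expanded. By Lemma~\ref{lm:structure}(b), it suffices to draw the side arguments of the contexts from $C$ and one outer state, if there is one.

\begin{lemma}\label{lm:extension}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $K$ is a solution, then $X_K=\{a\in C\mid a\subseteq K\}$ separates $[s]$ and $[t]$ whenever $s\not\sim_Kt$. In particular, $X_K$ is admissible.
\item Let $D$ be finite with $C\subseteq D\subseteq A$, and let $Y\subseteq D$ be such that $X=Y\cap C$ is admissible. Then there is a solution $K$ such that, for all $s,t$ with $[s],[t]\in D$,
\[
t\in K\iff[t]\in Y\qquad\text{and}\qquad s\not\sim_Kt\iff X\text{ separates }[s]\text{ and }[t].
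\]
\end{enumerate}
Consequently, $\samp$ has a solution if and only if it has an admissible marking.
\end{lemma}
\begin{proof}
Let $K$ be any union of states. If $[s]\bowtie[t]$, then a context can only distinguish $s$ and $t$ by taking both into the core. Hence
\begin{equation}\label{eq:tied}
\text{if }[s]\bowtie[t],\text{ then }\quad s\not\sim_Kt\iff X_K\text{ separates }[s]\text{ and }[t].
\end{equation}
Untied states are separated by every marking, so (a) follows.

For (b), colour the states in $Y$ black and those in $D\setminus Y$ white. We process the untied pairs $a,b\in D$ one after another, colouring at most two further states for each. Exchanging $a$ and $b$ if necessary, there is a context $c$ such that $c[a]$ is outer and differs from $c[b]$. Fix a context $g\ne\square$. By Lemma~\ref{lm:structure}(c), the states $g^j[c[a]]$ are pairwise distinct, and $g^j[c[a]]\ne g^j[c[b]]$ for all $j$. Choose $j$ such that $g^j[c[a]]$ is still uncoloured. Colour $g^j[c[b]]$ white if it has no colour yet, and give $g^j[c[a]]$ the colour opposite to that of $g^j[c[b]]$.

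Let $K$ be the union of the black states. It is regular by Lemma~\ref{lm:structure}(d), it satisfies the equations, and $X_K=X$. The first equivalence holds by construction. The second holds by construction for untied pairs and by \eqref{eq:tied} for tied ones. As $X$ is admissible, $K$ is a solution.
\end{proof}

\subsection{Fixed alphabets}
For distinct $p,q\in Q$, let $\samp_{p,q}=\samp\cup\{\eqf(r_p,r_q)\}$. This set has its own congruence, core, and markings.

\begin{theorem}\label{th:fixed}
A finite set $\samp$ of examples forces $L$ if and only if the following hold.
\begin{enumerate}
\item Every admissible marking of $\samp$ contains $[r_q]$ for all $q\in F$.
\item No admissible marking of $\samp$ separates $[s]$ and $[t]$ for an equation $\eqf(s,t)$ of $\diag_L$.
\item None of the sets $\samp_{p,q}$ has an admissible marking.
\end{enumerate}
In particular, these conditions are necessary and sufficient for a solution $L$ to be the least one.
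\end{theorem}
\begin{proof}
By Lemma~\ref{lm:diagram}, $\samp$ forces $L$ if and only if every solution satisfies the three parts of $\diag_L$.

If a solution $K$ violates an accepting example or an equation of $\diag_L$, then $X_K$ violates Condition~1 or~2, respectively, by Lemma~\ref{lm:extension}(a). Conversely, suppose that an admissible marking $X$ violates one of these conditions. Apply Lemma~\ref{lm:extension}(b) with $Y=X$ and a set $D$ that contains the classes of all terms in $\diag_L$. The resulting solution violates the corresponding fact of $\diag_L$.

Finally, the solutions that violate $\neqf(r_p,r_q)$ are the solutions of $\samp_{p,q}$. By Lemma~\ref{lm:extension}, there are none if and only if $\samp_{p,q}$ has no admissible marking.
\end{proof}

For an illustration, take strings over the single letter $a$ and the facts $\eqf(a,aa)$, $\rej(\varepsilon)$, and $\neqf(\varepsilon,a)$. The states $[\varepsilon]$ and $[a]$ are tied, and the only admissible marking is $\{[a]\}$. The least solution is $a^+$, although there is no accepting example. This inference relies on the alphabet: with a second letter $b$, the language $\{b\}$ is a solution as well.

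\subsection{Open alphabets}
Enlarging the alphabet changes neither $M_L$ nor the truth in $L$ of a fact in $\samp$. It does add competing solutions. We now determine when $L$ is forced regardless of such additions.

A set of examples has a \emph{clash} if it contains a fact $\neqf(s,t)$, or two facts $\acc(s)$ and $\rej(t)$, such that $s$ and $t$ are related by the congruence that its equations generate. A set with a clash has no solution over any alphabet.

\begin{definition}
The set $\samp$ is \emph{adequate} for $L$ if
\begin{enumerate}[label=(A\arabic*),leftmargin=*]
\item $s\approx t$ for every equation $\eqf(s,t)$ of $\diag_L$,
\item for every $q\in F$ there is a fact $\acc(t)$ in $\samp$ with $t\approx r_q$, and
\item $\samp_{p,q}$ has a clash for all distinct $p,q\in Q$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{th:open}
For a finite set $\samp$ of examples without a clash, the following are equivalent.
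\begin{enumerate}[label=(\alph*)]
\item $\samp$ forces $L$ over every alphabet containing $\Xi$.
\item $\samp$ forces $L$ over $\Xi\cup\{\#\}$, where $\#$ is a new unary symbol.
\item $\samp$ is adequate for $L$.
\end{enumerate}
Moreover, given only $\samp$, one can decide in polynomial time whether it is adequate for one of its solutions $L$, and if so compute $M_L$.
\end{theorem}
\begin{proof}
Clearly, (a) implies (b). Assume (c), and let $K$ be a solution over any alphabet containing $\Xi$. Since ${\approx}\subseteq{\sim_K}$, it satisfies the equations and accepting examples of $\diag_L$ by (A1) and (A2). By (A3), it is not a solution of any $\samp_{p,q}$, so it satisfies the rest of $\diag_L$. Lemma~\ref{lm:diagram} gives (a).

Assume (b) and work over $\Xi\cup\{\#\}$. By Lemma~\ref{lm:structure}(a), applied to sufficiently large sets $U$, the new symbol does not change $\approx$ on $T$. No term of $\samp$ contains $\#$. Hence, for distinct states $a$ and $b$, the states $\#(a)$ and $\#(b)$ are distinct and outer, by Lemma~\ref{lm:structure}(b). Every marking therefore separates exactly the pairs of distinct states.

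As there is no clash, the marking $\{[t]\mid\acc(t)\in\samp\}$ is thus admissible. For this marking, Conditions~1 and~2 of Theorem~\ref{th:fixed} give (A2) and (A1). By the same argument, a set $\samp_{p,q}$ without a clash would have an admissible marking. Condition~3 therefore gives (A3).

For the last claim, let $L_\samp$ be the union of the states $[t]$ with $\acc(t)\in\samp$. Every solution contains $L_\samp$. If $\samp$ is adequate for $L$, then $L\subseteq L_\samp$ by \eqref{eq:rep}, (A1), and (A2). Thus $L_\samp$ is the only candidate. By Lemma~\ref{lm:structure}(b), it is recognised by the deterministic automaton formed by the core and the root transitions of $U$. Minimise this automaton, check that $L_\samp$ is a solution, and test (A1)--(A3) using Lemma~\ref{lm:structure}(a).
\end{proof}

The diagram $\diag_L$ is adequate, and so is every superset of an adequate set. Hence $\diag_L$ is a characteristic set for the algorithm just given.

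Note also that neither characterisation assumes $L$ to be a solution. They consequently extend to examples in which the grounding has to be inferred. Allow arbitrary Boolean terms $\varphi$ and finite sets $O$, and evaluate an example by either its best or its worst grounding. A set of such examples is a Boolean combination of facts, and thus a finite disjunction of sets of facts. It forces $L$ if and only if every disjunct meets the conditions of Theorem~\ref{th:fixed}. It does so over all larger alphabets if and only if every disjunct has a clash or is adequate.

\subsection{Sufficient sets}
We now compare adequacy with the hypothesis of \citet{BDD}. Let $L$ be a string language, $W$ the set of strings in the equations and accepting examples of $\samp$, and $P$ the set of their prefixes. A state of $M_L$ is a \emph{convergence} if it is the target of at least two transitions. We call $\samp$ \emph{sufficient} if $L$ is a solution, all strings in $\samp$ are live, and
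\begin{enumerate}[label=(S\arabic*),leftmargin=*]
\item every final state contains the string of an accepting example,
\item for every convergence $q$, we have $P\cap q\subseteq W$, and every transition with target $q$ is the root transition of a string in $W$,
\item any two $\sim_L$-equivalent strings in $W$ are linked by a chain of equations, and
\item for all distinct $p,q\in Q$ there is a fact $\neqf(s,t)$ with $s\in p$ and $t\in q$.
\end{enumerate}
The original definition also prescribes the shape of the chains in (S3). We read its faithfulness condition as saying that $L$ is a solution, as the theorem requires. There is one further difference: the original does not impose (S2) on the string $\varepsilon$ and its root transition. This case cannot be omitted. For $L=a^*$, the single example $\acc(a)$ meets the printed conditions, but has the solution $\{a\}$.

\begin{corollary}\label{co:bdd}
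A sufficient set for $L$ is adequate, and hence has $L$ as its least solution.
\end{corollary}
\begin{proof}
First, $u\sim_Lv$ implies $u\approx v$ for $u,v\in P$, by induction on $|u|$. If their state is a convergence, this follows from (S2) and (S3). Otherwise they have the same root transition in $M_L$. Then $u=v=\varepsilon$, or $u=u'\xi$ and $v=v'\xi$ with $u'\sim_Lv'$, and the induction hypothesis applies.

Second, every transition of $M_L$ is the root transition of a string in $P$. We use induction on the distance from its target $q$ to $F$. If $q$ is a convergence, use (S2). Otherwise it suffices to show that $P\cap q\ne\emptyset$. This follows from (S1) if $q\in F$, and else from the induction hypothesis for the first transition on a shortest path from $q$ to $F$.

By induction on length, these two statements show that every live string is $\approx$-equivalent to a string in $P$. Since ${\approx}\subseteq{\sim_L}$, the two congruences agree on live strings. This gives (A1), and then (S1) and (S4) give (A2) and (A3).
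\end{proof}

We can also say exactly how much of (S4) adequacy requires. A \emph{congruence of $M_L$} is an equivalence on $Q$ under which any two transitions of $M_L$ with the same symbol and equivalent arguments have equivalent targets. An \emph{atom} is a congruence that is minimal among those different from the identity.

\begin{corollary}
Among the adequate sets that have $L$ as a solution, contain only live terms, and contain no $\rej$ facts, the least number of $\neqf$ facts is the number of atoms of $M_L$.
\end{corollary}
\begin{proof}
Consider a set with these properties, except possibly (A3). By \eqref{eq:rep}, $\approx$ agrees with $\sim_L$ on live terms. Let $U$ consist of live terms and contain $f[r_{q_1},\dots,r_{q_\ell}]$ for all transitions of $M_L$. Then the core is $Q$. By Lemma~\ref{lm:structure}(a), the equations of $\samp_{p,q}$ induce on it the least congruence of $M_L$ containing $(p,q)$.

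Thus (A3) holds if and only if every atom identifies the two states of some $\neqf$ fact. Distinct atoms intersect in the identity, so one fact per atom is necessary. Adding one fact per atom to the equations and accepting examples of $\diag_L$ attains the bound.
\end{proof}

For $L=(a^n)^*$, the atoms correspond to the prime divisors of $n$. If $n$ is a prime power, a single pair thus replaces the $\binom n2$ pairs required by (S4).

\section{Size and Complexity}\label{sec:size}
The description of solutions by markings also yields lower bounds that hold for each individual target language.

\subsection{Smallest sets of examples}
Over a fixed alphabet, tied states can be equivalent in all solutions without being identified by the equations. The next lemma will show that this never saves an equation.

\begin{lemma}\label{lm:count}
Let $\samp$ contain $e$ equations, let $\theta\subseteq{\bowtie}$ be a congruence on $A$, and put $d=|C|-|C/\theta|$. For $b\in C/\theta$, let $\indeg(b)\ge1$ be the number of transitions of $A/\theta$ with target $b$. Then
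\[
e\ \ge\ (k-1)d+\sum_{b\in C/\theta}(\indeg(b)-1).
\]
\end{lemma}
\begin{proof}
Let $\tau$ be the number of transitions of $A$ with a target in $C$. Form a graph on these transitions by joining, for each equation, the root transitions of its two sides. Any two terms in the same state are linked by steps that replace one side of an equation by the other within a context. A step below the root preserves the root transition, and a step at the root follows an edge. Hence the graph has $|C|$ components, and $e\ge\tau-|C|$.

Choose a leader in each $\theta$-class of $C$, so that $d$ core states are not leaders. Since $C$ is a union of $\theta$-classes, every lift to $A$ of a transition with target in $C/\theta$ has its target, and hence its arguments, in $C$. Taking the lifts whose arguments are all leaders accounts for $\sum_b\indeg(b)$ of the $\tau$ transitions.

Now let $a\in C$ be a state whose leader is $a'\ne a$. For each symbol $f$ and each argument position of $f$, form the transition with $a$ in this position and $a'$ in all others. Its target is tied to the target of the different transition $(f,a',\dots,a')$. If it were outer, the two targets would be equal, contradicting Lemma~\ref{lm:structure}(b). We obtain $kd$ further transitions with a target in $C$. They are distinct because each has exactly one argument that is not a leader.

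Altogether, $e\ge\sum_b\indeg(b)+kd-|C|$, and $|C|=|C/\theta|+d$.
\end{proof}

\begin{theorem}\label{th:size}
Let $L$ be the least solution of $\samp$ over $\Xi$.
\begin{enumerate}[label=(\alph*)]
\item $\samp$ contains at least $m-n$ equations.
\item If $\samp$ is adequate for $L$, then it contains at least as many examples as $\diag_L$. For $n\ge2$, this number is $m-n+|F|+1$.
\item If $k\ge2$, then $\diag_L$ contains at most $k/(k-1)$ times as many examples as $\samp$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\samp$ contain $e$ equations and $h$ accepting examples. Lemmas~\ref{lm:diagram} and~\ref{lm:extension}(b) have two consequences. First, every admissible marking contains $[t]$ for all $t\in L$, since otherwise some solution would omit $t$. In particular, the classes of all live terms are in $C$, by Lemma~\ref{lm:structure}(c), and $|X_L|\ge|F|$. Second, live terms $s\sim_Lt$ have tied classes, since otherwise some solution would distinguish them.

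(a) As ${\approx}\subseteq{\sim_L}$, we may view $\sim_L$ as a congruence on $A$. Let $\theta$ be its intersection with $\bowtie$. The congruence on $T$ induced by $\theta$ is contained in $\sim_L$ and agrees with it on live terms. Hence the states of $M_L$ occur in $C/\theta$, with the same incoming transitions. They contribute $m-n$ to the sum in Lemma~\ref{lm:count}, and all other contributions are nonnegative.

(b) By (A2) we have $h\ge|F|$. If $n\ge2$, there is also a negative example, since otherwise $T$ would be a solution, and $M_T$ has only one state. Together with (a), this proves the claim.

(c) Take $\theta={\bowtie}$, so that $e\ge(k-1)d$ by Lemma~\ref{lm:count}. Let $Z$ be a $\bowtie$-class contained in $X_L$. Removing $Z$ from $X_L$ preserves all separations. Indeed, if $a\bowtie b$ and exactly one of $c[a]$ and $c[b]$ is in $X_L$, then these two tied states lie outside $Z$. But $X_L\setminus Z$ is not admissible, by the first consequence above. Hence $Z$ contains the class of an accepting example.

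Any other $\bowtie$-class $Z'\subseteq C$ has at most $|Z'|-1$ elements in $X_L$. Summing over all classes gives $|F|\le|X_L|\le d+h$. With (a), we obtain
\[
m-n+|F|\ \le\ e+d+h\ \le\ \frac{k}{k-1}\,(e+h).
\]
As in (b), $\samp$ contains a negative example if $\diag_L$ does.
\end{proof}

The excess $1/(k-1)$ in (c) is of the right order. Consider the string automaton over $k\ge2$ letters with states $(i,x)$ for $0\le i<j$ and $x\in\{0,1\}$. The initial state is $(0,0)$, and the states $(i,1)$ are final. The letter $a$ takes $(i,x)$ to $(i+1,0)$ if $i<j-1$, and to $(0,1)$ if $i=j-1$. Every other letter takes $(i,x)$ to $(i,1)$. All states are reachable and live, and they are distinguished by $\varepsilon$ and the strings $a^{j-i}$. The diagram therefore has $2j(k-1)+j+2$ examples.

Its $j$ accepting examples can be replaced by one negative example rejecting all $r_{(i,0)}$. In every solution, $r_{(i,0)}$ and $r_{(i,1)}$ are then inequivalent but have equivalent successors, so $r_{(i,1)}$ must be accepted. As $j$ grows, the ratio between the two sizes tends to $1+1/(2k-2)$.

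\subsection{Unique solutions}
Once terms that are not live are permitted, the target can always be made the only solution. Here we count individual facts, so that a large negative example is charged for its contents.

\begin{theorem}\label{th:unique}
A set $\samp$ has exactly one solution if and only if $A=C$ and there is exactly one admissible marking. If $\sim_L$ has $N$ classes, then the least number of facts in a set whose only solution is $L$ is
\[
\mu=\sum_{f\in\Xi}N^{\rk(f)}.
\]
For string languages, $\mu=kN+1$.
\end{theorem}
\begin{proof}
If $X$ is admissible and $a$ is outer, Lemma~\ref{lm:extension}(b) with $D=C\cup\{a\}$ gives different solutions for $Y=X$ and $Y=X\cup\{a\}$. If $A=C$, the same lemma shows that $K\mapsto X_K$ is a bijection between solutions and admissible markings. This proves the first claim.

For the upper bound, choose subterm-closed representatives for all $N$ classes of $\sim_L$. Take the $\mu-N$ nontrivial equations for its transitions, as in the diagram, and one fact stating the membership of each representative. In every solution, each term is equivalent to its representative, so the solution is $L$.

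For the lower bound, let $L$ be the only solution of $\samp$. Then $A=C$ and $|C|\ge N$. By Lemma~\ref{lm:count}, with $\theta$ the identity, there are at least $\sum_f|C|^{\rk(f)}-|C|$ equations. It remains to show that there are at least $|C|$ other facts.

We translate each of them into one linear equation over $\mathbb F_2$ in unknowns $x_a$, $a\in C$. The facts $\acc(t)$ and $\rej(t)$ become $x_{[t]}=1$ and $x_{[t]}=0$. For $\neqf(s,t)$, choose a context $c$ such that exactly one of $c[s]$ and $c[t]$ is in $L$, and take $x_{[c[s]]}+x_{[c[t]]}=1$. The characteristic vector of $X_L$ solves this system, and every vector that solves it describes an admissible marking. The system thus has a unique solution, and so has at least $|C|$ equations.
\end{proof}

No linear bound is possible with live strings alone, even for a least solution. Let $L=\{a^jb^j\}$, and let $0\le i<j$ and $0<l<j$. Merge the states of $a^i$ and $a^jb^l$ in $M_L$. The result is deterministic, each letter acts injectively, and the single final state is reachable from all states. Hence it is minimal. Its language satisfies every fact about live strings that is true of $L$, except $\neqf(a^i,a^jb^l)$. All $j(j-1)$ facts of this form are therefore needed. By Theorem~\ref{th:unique}, $4j+5$ unrestricted facts make $L$ the only solution.

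\subsection{Recognising least solutions}
Theorem~\ref{th:fixed} quantifies over markings, whereas Theorem~\ref{th:open} does not. We finish by showing that this difference is unavoidable unless $\mathrm P=\mathrm{NP}$.

Let $\psi$ be a nonempty conjunction of clauses with exactly four literals each, repetitions being allowed. We build an acyclic deterministic transition graph $G$ over $\{a,b\}$ with the following states.
\begin{itemize}
\item There is a state $z$ without outgoing transitions.
\item There are \emph{value states} $0$, $1$, and $y$ for each variable $y$. Both letters lead from these to $z$.
\item For the $j$th clause there are states $p_j$ and $p'_j$, each with two successors of its own. The $i$th string of $\{a,b\}^2$ leads from $p_j$ to the variable of the $i$th literal. From $p'_j$, it leads to $0$ if this literal is positive, and to $1$ otherwise.
\item List the value states, followed by all $p_j$ and $p'_j$, as $o_1,\dots,o_g$. There are states $s_1,\dots,s_g$, of which $s_1$ is initial. From $s_i$, the letter $b$ leads to $o_i$, and $a$ leads to $s_{i+1}$ if $i<g$.
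\end{itemize}
The \emph{height} of a state is the length of a longest path from it to $z$. The states $s_i$ have distinct heights greater than $3$, and all other states have height at most $3$.

Choose a prefix-closed family of strings $w_q$ leading to the states $q$ of $G$. The set $\samp_\psi$ consists of
\begin{itemize}
\item the nontrivial equations $\eqf(w_q\xi,w_{q'})$ for the transitions from $q$ to $q'$ on $\xi$,
\item $\acc(w_z)$, $\acc(w_1)$, and $\rej(w_q)$ for all other states $q$ that are not variables, and
\item $\neqf(w_{p_j},w_{p'_j})$ for all $j$, and $\neqf(w_q,w_{q'})$ for all $q,q'$ of different heights.
\end{itemize}
For a truth assignment $\alpha$, let $L_\alpha$ be the finite language recognised by $G$ when $z$, $1$, and the true variables are final. Its live strings are those that can be read in $G$, and they include all strings in $\samp_\psi$.

\begin{lemma}\label{lm:reduction}
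If $\alpha$ satisfies $\psi$, then $L_\alpha$ is a solution of $\samp_\psi$. If no other assignment satisfies $\psi$, then $L_\alpha$ is the least solution.
\end{lemma}
\begin{proof}
Let $K$ satisfy the equations and the membership facts, and let $\alpha_K$ make $y$ true exactly if $w_y\in K$. Every string leading to $q$ in $G$ is $\sim_K$-equivalent to $w_q$.

Let $q\ne q'$ have the same height $i$, so that $i\le3$. Every string of length $i$ leads from both states to $z$. Hence $w_q\sim_Kw_{q'}$ if and only if no suffix of length less than $i$ distinguishes them, and whether this holds depends only on $\alpha_K$. In particular, $w_{p_j}\not\sim_Kw_{p'_j}$ if and only if $\alpha_K$ satisfies the $j$th clause.

In $L_\alpha$, the longest suffix accepted from a state has the height of that state as its length. States of different heights are thus inequivalent, and the first claim follows.

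If $\alpha$ is the only satisfying assignment, then $\alpha_K=\alpha$ for every solution $K$. Thus $K$ and $L_\alpha$ agree on the membership and the equivalence of all strings that can be read in $G$. Consequently, $K$ satisfies $\diag_{L_\alpha}$, and Lemma~\ref{lm:diagram} applies.
\end{proof}

We use the theorem of \citet{VV} in the following form: if a polynomial-time algorithm finds the satisfying assignment of every 3-CNF formula that has exactly one, then $\mathrm{NP}=\mathrm{RP}$.

\begin{theorem}\label{th:hard}
Given $\samp$ and $M_L$, deciding whether $L$ is the least solution of $\samp$ over $\Xi$ is in $\mathrm{coNP}$. For strings over two letters it is $\mathrm{coNP}$-complete, even if $L$ is a finite solution and $\samp$ contains only live strings. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm computes $M_L$ from every set over two letters that has a least solution $L$.
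\end{theorem}
\begin{proof}
Whether $L$ is a solution can be checked in polynomial time. By Lemmas~\ref{lm:diagram} and~\ref{lm:extension}, $\samp$ fails to force $L$ if and only if adding the negation of some fact of $\diag_L$ yields a set with an admissible marking. The fact and the marking can be guessed and verified in polynomial time.

For hardness, take a 3-CNF formula $\chi$ and a new variable $y_0$. Obtain $\psi$ by adding $y_0$ to every clause, and by adding the clause $\neg y_0\lor\neg y$, padded by repetition, for every variable $y$ of $\chi$. Let $\alpha$ make only $y_0$ true. The satisfying assignments of $\psi$ are $\alpha$ and the satisfying assignments of $\chi$ extended by making $y_0$ false.

If $\chi$ is unsatisfiable, then $L_\alpha$ is the least solution of $\samp_\psi$ by Lemma~\ref{lm:reduction}. Otherwise, the same lemma gives a solution that omits $w_{y_0}\in L_\alpha$, so $L_\alpha$ is not least. Both $\samp_\psi$ and $M_{L_\alpha}$ can be computed in polynomial time.

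Finally, let $\psi$ be a 3-CNF formula with exactly one satisfying assignment, padded to four literals per clause. By Lemma~\ref{lm:reduction}, $\samp_\psi$ has a least solution, and testing the strings $w_y$ for membership in it reveals the assignment. The last claim now follows from the theorem of Valiant and Vazirani.
\end{proof}

\section{Conclusion and future work}\label{sec:future}
We have characterised the sets of examples that have a given regular string or tree language as their least or only solution. When solutions may use further symbols, distinct states are never tied, and the problem reduces to congruence closure. Over a fixed alphabet, tied states allow the examples to express arbitrary propositional constraints. This can save accepting examples, but it never saves equations.

Some questions remain. The best constant in Theorem~\ref{th:size}(c) lies between $1+1/(2k-2)$ and $1+1/(k-1)$, and we have not determined it. It would also be interesting to replace the conjunction in the objective by a sum, and to ask how many examples are needed when some of them may be wrong.

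\end{document}
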